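\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\dto}{\stackrel{d}{\to}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\begin{document}
\title{Bound states of 1-dimensional random Schr\"odinger operators: a sharp $\ell^2$ inequality and fluctuations at the spectral edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the eigenvalues $E_j$ outside $[-2,2]$ of a discrete Schr\"odinger operator with a random decaying potential. For independent symmetric $V_n$, $n\in\Z$, tending to zero, we prove
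\[
c\sum_n\E[V_n^2]\le\E\sum_j(E_j^2-4)\le\sum_n\E[V_n^2],
\]
where $c>0$ is an absolute constant and the upper constant $1$ is optimal. We then take the half-line potential $X_n/n^\alpha$, with $X_n$ i.i.d., bounded, centered and non-constant. Almost surely it has infinitely many eigenvalues above $2$ if $\alpha\le3/2$, and finitely many otherwise. In the first case we find the exact asymptotics of their counting function, which is governed by Airy functions instead of Weyl's law. Finally, the linear statistic with test function $(x-2)_+^\gamma$, $\gamma\ge0$, has the critical exponent $\alpha_c=3/(2+8\gamma)$: its fluctuation converges almost surely for $\alpha>\alpha_c$ and satisfies a central limit theorem for $\alpha\le\alpha_c$.
\end{abstract}

\section{Introduction}
The Schr\"odinger operator with random decaying potential
\[
(H_\alpha u)_n:=u_{n+1}+u_{n-1}+V_\alpha(n)u_n\quad(n\ge1,\ u_0=0),\qquad V_\alpha(n):=\frac{X_n}{n^\alpha},\quad\alpha>0,
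\]
passes from singular to absolutely continuous spectrum at $\alpha=1/2$ \cite{DSS,KLS}. Write $H_{\alpha,N}$ for its restriction to $[1,N]$. Breuer, Grinshpon and White \cite{B} found a similar transition for the linear statistics $\Tr f(H_{\alpha,N})$ with polynomial $f$. The centered statistic converges when $\alpha>\alpha_c$, and has a Gaussian limit after division by $(\sum_{n\le N}n^{-\alpha/\alpha_c})^{1/2}$ when $\alpha\le\alpha_c$. Here
\[
\alpha_c=1/2,\quad1/4\quad\text{or}\quad1/6,
\]
according to $f$. Mashiko, Marui, Maruyama and Nakano \cite{M} extended this to power series with a large radius of convergence and expanded the expectation. They mention indicator functions and general continuous functions as lying beyond their method. For a continuum model, Nakano \cite{N} treated indicator functions of intervals in the interior of the essential spectrum.

These results do not isolate the eigenvalues outside the essential spectrum $[-2,2]$, which we call bound states. To do so one needs a test function that vanishes on $[-2,2]$, and so is not analytic at the edge. We consider three problems:
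(1) to bound the expectation of such a statistic for a general random potential,
(2) to count the bound states of $H_\alpha$, and
(3) to find the critical exponents of test functions that are singular at the edge.
Whenever $H_\alpha$ appears, we make the same hypothesis on $X_n$ as \cite{B,M}.

\begin{assumption}
The $X_n$ are i.i.d., $\E[X_n]=0$, $\eta^2:=\E[X_n^2]>0$, and $|X_n|\le C_X$.
\end{assumption}

Each problem is answered in one of the following subsections.

\subsection{A sharp inequality for the expectation}
Let $H=H_0+V$ on $\ell^2(\Z)$, where $(H_0u)_n=u_{n+1}+u_{n-1}$ and $V_n\to0$ as $|n|\to\infty$. Let $E_j$ be its eigenvalues outside $[-2,2]$. Following Hundertmark, Lieb and Thomas \cite{HLT}, Hundertmark and Simon \cite{HS} proved the Lieb--Thirring inequalities
\begin{equation}\label{HS}
\sum_j(E_j^2-4)^{1/2}\le\sum_n|V_n|,\qquad
\sum_j(|E_j|-2)^\gamma\le C_\gamma\sum_n|V_n|^{\gamma+1/2}\quad(\gamma\ge1/2).
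\end{equation}
The first is an equality when $V$ is supported at one site. We show that, under random signs, it remains true on average after every term on both sides is squared, and that it can then be reversed.

\begin{theorem}\label{T1}
Let $V_n$, $n\in\Z$, be independent real random variables with $V_n\to0$ a.s.

\noindent{\rm(1)} If the $V_n$ are symmetric, then, with $c=1/10240$,
\begin{equation}\label{main}
c\sum_n\E[V_n^2]\le\E\sum_j(E_j^2-4)\le\sum_n\E[V_n^2].
\end{equation}
The constant $1$ on the right is optimal. Almost surely, $\sum_j(E_j^2-4)<\infty$ if and only if $\sum_nV_n^2<\infty$.

\noindent{\rm(2)} If the $V_n$ are symmetric and $\sum_n\E[V_n^2]<\infty$, then for every convex $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$,
\begin{equation}\label{convex}
\E\sum_j\Phi(E_j^2-4)\le\E\,\Phi\Bigl(\bigl(\textstyle\sum_nV_n\bigr)^2\Bigr).
\end{equation}

\noindent{\rm(3)} If the $V_n$ are only centered, the upper bound in \eqref{main} holds with the constant $2$. If in addition $|V_n|\le C_0$, then for $\gamma\ge1$,
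\begin{equation}\label{LT}
\E\sum_j(E_j^2-4)^\gamma\le C(\gamma,C_0)\sum_n\E\bigl[|V_n|^{\frac43(\gamma+\frac12)}\bigr].
\end{equation}
\end{theorem}

The right side of \eqref{convex} is what one obtains by moving all the $V_n$ to a single site. The exponent in \eqref{LT} is $4/3$ times that in \eqref{HS}, and Theorem \ref{T3}(3) shows that it cannot be increased. A potential at one site shows that \eqref{LT} fails for $\gamma<1$. We do not claim that the constants $c$ and $2$ are optimal.

For a deterministic $V\in\ell^2$ one has $\sum_j(|E_j|-2)^{3/2}<\infty$ \cite{HS,KS}, and the potentials $|n|^{-\alpha}$ with $\alpha$ close to $1/2$ show that the power $3/2$ cannot be lowered. With random signs the power becomes $1$, and the bound states alone decide whether $V\in\ell^2$. That randomization improves Lieb--Thirring bounds was shown for operators on $\mathbf R^d$ by Safronov and Vainberg \cite{SV}; see \cite{CM} for complex potentials and \cite{S} for recent upper bounds in a weakly disordered model. We know of no earlier sharp constant or two-sided bound of the type \eqref{main}.

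\subsection{Number of bound states}
We state the remaining results for the upper edge. Those for the lower edge follow on replacing $X_n$ by $-X_n$. Let $W$ be a standard Brownian motion, and let $z_L(x)$ be the number of eigenvalues below $-x$ of $-d^2/dt^2-W'(t)$ on $[0,L]$ with Dirichlet conditions. For every real $x$, $z_L(x)/L\to\NN(x)$ a.s.\ as $L\to\infty$, where
\begin{equation}\label{IDS}
\frac1{\NN(x)}=\sqrt{2\pi}\int_0^\infty e^{2xu-u^3/6}\frac{du}{\sqrt u}
=2^{1/3}\pi^2\bigl(\mathrm{Ai}^2+\mathrm{Bi}^2\bigr)(2^{2/3}x).
\end{equation}
This formula is due to Frisch and Lloyd \cite{FL} and Halperin \cite{Hal}, and was proved by Fukushima and Nakao \cite{FN}. On $[0,\infty)$ let $\rho_0:=\delta_0$ and $\rho_\gamma(dx):=\gamma x^{\gamma-1}dx$ for $\gamma>0$. We set
\[
m_\gamma:=\int\NN\,d\rho_\gamma,\qquad
v_\gamma:=\lim_{L\to\infty}\frac1L\Var\int z_L\,d\rho_\gamma,\qquad
v(x):=\lim_{L\to\infty}\frac1L\Var z_L(x)\quad(x\ge0).
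\]
The limits are taken along the integers. They exist and are strictly positive by Lemma \ref{white}. Since $(\arctan(\mathrm{Bi}/\mathrm{Ai}))'=1/(\pi(\mathrm{Ai}^2+\mathrm{Bi}^2))$ and $\mathrm{Bi}(0)=\sqrt3\,\mathrm{Ai}(0)$, we have $m_1=1/12$.

\begin{theorem}\label{T2}
Under the Assumption, let $\nu(\epsilon)$ be the number of eigenvalues of $H_\alpha$ in $(2+\epsilon,\infty)$, and put $\theta:=\frac3{4\alpha}-\frac12$.

\noindent{\rm(1)} $0<\alpha<3/2$: as $\epsilon\downarrow0$,
\begin{gather*}
\epsilon^\theta\nu(\epsilon)\to\frac{3\eta^{1/\alpha}}{3-2\alpha}\,m_\theta\quad\text{a.s.\ and in }L^2,\\
\epsilon^{\theta/2}\bigl(\nu(\epsilon)-\E[\nu(\epsilon)]\bigr)\dto N\Bigl(0,\ \frac{3\eta^{1/\alpha}}{4\alpha}\int_0^\infty x^{\theta-1}v(x)\,dx\Bigr),
\end{gather*}
and the limiting variance is finite and positive.

\noindent{\rm(2)} $\alpha=3/2$: with $x_*:=\frac14\eta^{-4/3}$, as $\epsilon\downarrow0$,
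\[
\frac{\nu(\epsilon)}{\log(1/\epsilon)}\to\frac12\eta^{2/3}\NN(x_*)\quad\text{a.s.}
\]

\noindent{\rm(3)} $\alpha>3/2$: $\nu(0)$ has finite moments of all orders.
\end{theorem}

For example, $\nu(\epsilon)\sim\eta^2/(8\epsilon)$ at $\alpha=1/2$. Weyl's law for the potential $n^{-\alpha}$ would give the exponent $\frac1\alpha-\frac12$ in place of $\theta$. At the threshold $\alpha=3/2$ there are infinitely many bound states however small $\eta$ is, unlike for the deterministic borderline potential $\eta/n^2$.

The white noise scaling at the band edge of the weakly disordered Anderson model goes back to Derrida and Gardner \cite{DG}. Han \cite{Han} proved that on a box of length $N$, with the constant coupling $N^{-3/2}$, the rescaled top eigenvalues converge to those of the white noise operator. In Theorem \ref{T2} an unbounded number of such boxes contribute, on different scales.

\subsection{Fluctuations at the edge}
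Let $f_0:=1_{(2,\infty)}$ and $f_\gamma(x):=(x-2)_+^\gamma$ for $\gamma>0$. We set
\[
T_\gamma(N):=\Tr f_\gamma(H_{\alpha,N}),\qquad\alpha_c:=\frac3{2+8\gamma}.
\]

\begin{theorem}\label{T3}
Under the Assumption, the following hold for $\gamma\ge0$ as $N\to\infty$. In the single case $(\gamma,\alpha)=(0,3/2)$, the constants $m_0$ and $v_0$ are to be replaced by $\NN(x_*)$ and $v(x_*)$.

\noindent{\rm(1)} $\alpha>\alpha_c$: $T_\gamma(N)-\E[T_\gamma(N)]$ converges a.s.\ and in $L^2$.

\noindent{\rm(2)} $0<\alpha\le\alpha_c$:
\[
\frac{T_\gamma(N)-\E[T_\gamma(N)]}{\bigl(\sum_{n\le N}n^{-\alpha/\alpha_c}\bigr)^{1/2}}\dto N\bigl(0,\eta^{1/\alpha_c}v_\gamma\bigr).
\]

\noindent{\rm(3)} $\E[T_\gamma(N)]$ is bounded if $\alpha>3/(2+4\gamma)$. Otherwise
\[
\E[T_\gamma(N)]=(m_\gamma+o(1))\sum_{n\le N}(\eta n^{-\alpha})^{(2+4\gamma)/3}.
\]
\end{theorem}

Thus every number in $(0,3/2]$ is the critical exponent of some test function. Applying (3) with $\gamma=1,2$ at both edges, and using $m_1=1/12$, we also get
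\[
\E\Tr(H_{\alpha,N}^2-4)_+=\Bigl(\frac23+o(1)\Bigr)\sum_{n\le N}\E[V_\alpha(n)^2]\qquad(0<\alpha\le1/2),
\]
which should be compared with \eqref{main}.

Section 2 contains the Birman--Schwinger principle, a lemma on cutting intervals, and the facts we need on the white noise operator. Theorem \ref{T1} is proved in Section 3. Its main ingredient is Lemma \ref{mono}, a monotonicity property that appears after averaging over the signs. Theorems \ref{T2} and \ref{T3} are proved in Sections 4 and 5.

\section{Preliminaries}
We write $\sd$ for the standard deviation. Constants $C$ may change from line to line. For $H_\alpha$ they may depend on $\alpha$, $\gamma$ and the law of $X_1$.

\subsection{The Birman--Schwinger matrix}
Suppose that $V$ is supported in a finite interval $\Lambda\subset\Z$. For $0<q\le1$ set
\[
K_q:=(q^{|m-n|})_{m,n\in\Lambda}\ge0,\qquad B_q:=K_q^{1/2}VK_q^{1/2}.
\]
The columns of $K_q^{1/2}$ are unit vectors, so $\|B_q\|\le\sum|V_n|$. For $s>0$ let $q(s)\in(0,1)$ solve $q^{-1}-q=s$. It is decreasing in $s$. We put
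\[
\MM(s):=\#\{j:E_j^2-4>s^2\}.
\]

\begin{lemma}\label{BS}
$\MM(s)$ is the number of eigenvalues of $B_{q(s)}^2$ that exceed $s^2$.
\end{lemma}
\begin{proof}
Let $q=q(s)$ and $E=q+q^{-1}=\sqrt{s^2+4}$. The operator $G=(E-H_0)^{-1}$ is positive, with kernel $q^{|m-n|}/s$, and $G^{1/2}(H-E)G^{1/2}=G^{1/2}VG^{1/2}-1$. The nonzero eigenvalues of $G^{1/2}VG^{1/2}$ are those of $B_q/s$. Hence $H$ has as many eigenvalues above $E$ as $B_q$ has above $s$. Multiplication by $(-1)^n$ conjugates $H$ to $-(H_0-V)$, so $H$ has as many eigenvalues below $-E$ as $B_q$ has below $-s$.
\end{proof}

\begin{lemma}\label{mom}
If the $V_n$ are independent, centered and bounded, then for $q=q(s)$ and every integer $p\ge1$,
\[
\E\Tr B_q^{2p}\le C_p(1+4/s)^{p-1}\sum_n\E[V_n^{2p}].
\]
\end{lemma}
\begin{proof}
With $n_{2p+1}=n_1$, the left side equals
\[
\sum_{n_1,\dots,n_{2p}}\E[V_{n_1}\cdots V_{n_{2p}}]\prod_{i=1}^{2p}q^{|n_i-n_{i+1}|}.
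\]
Group the terms by the partition of $\{1,\dots,2p\}$ recording which $n_i$ coincide. A nonzero term has no singleton class, so it has at most $p$ classes. Bound the modulus of the expectation by $\sum_i\E[V_{n_i}^{2p}]$, and fix the partition, $i$ and $n_i$. The pairs $(l,l+1)$ form a connected graph on the classes. Keep the factors belonging to a spanning tree and bound the others by $1$. Summing from the leaves, each of the remaining classes contributes at most $\sum_mq^{|m|}=(\sqrt{s^2+4}+2)/s\le1+4/s$.
\end{proof}

We shall use three standard facts. First, if $V_n\to0$, the truncations of $V$ converge in norm, so that the eigenvalues outside $[-2,2]$ converge. By Fatou's lemma it suffices to prove upper bounds for finitely supported $V$. Second, by the min-max principle, restricting $H$ to an interval does not increase $\MM(s)$. Third, if $f\ge0$ is convex and vanishes on $[-2,2]$, then
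\begin{equation}\label{peierls}
\sum_jf(E_j)=\sup\sum_if(\langle\varphi_i,H\varphi_i\rangle),
\end{equation}
where the supremum is over finite orthonormal families. Indeed, $f(\langle\varphi,H\varphi\rangle)\le\langle\varphi,f(H)\varphi\rangle$ by Jensen's inequality, with equality for eigenvectors. In particular, $\sum_jf(E_j)$ is a convex function of $V$.

\subsection{Cutting an interval}
For integers $0\le a<b\le\infty$, let $H_{a,b}$ be the restriction of $H_\alpha$ to the sites $a<n<b$, and let $\nu_{a,b}(\epsilon)$ be the number of its eigenvalues above $2+\epsilon$. Then $H_{\alpha,N}=H_{0,N+1}$ and
\begin{equation}\label{layer}
\Tr f_\gamma(H_{a,b})=\int\nu_{a,b}(\epsilon)\rho_\gamma(d\epsilon)=h^{2\gamma}\int\nu_{a,b}(xh^2)\rho_\gamma(dx)\qquad(h>0).
\end{equation}
Deleting a site is a restriction to a subspace of codimension one. Hence, for $a<b<c$,
\begin{equation}\label{cut}
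\nu_{a,b}(\epsilon)+\nu_{b,c}(\epsilon)\le\nu_{a,c}(\epsilon)\le\nu_{a,b}(\epsilon)+\nu_{b,c}(\epsilon)+1.
\end{equation}
The next lemma shows that $k$ cuts change the fluctuation by only $O(\sqrt k)$. Its dyadic argument is familiar from the study of the range of a random walk \cite{LG}.

\begin{lemma}\label{tree}
Let $\omega_0,\dots,\omega_{k-1}$ be independent. For $0\le i<j\le k$, let $Z_{i,j}$ be a function of $\omega_i,\dots,\omega_{j-1}$ with values in $\{0,1,2,\dots\}$. Suppose that $0\le Z_{i,l}-Z_{i,j}-Z_{j,l}\le1$ for $i<j<l$, and that $\PP(Z_{i,j}>0)\le\lambda(j-i)$ for some $\lambda>0$. Then $R:=Z_{0,k}-\sum_iZ_{i,i+1}$ satisfies
\[
0\le R\le k,\qquad\E[R]\le C\lambda^{1/2}k,\qquad\sd(R)\le C\lambda^{1/4}k^{1/2},
\]
with an absolute constant $C$.
\end{lemma}
\begin{proof}
The first bound is clear. Divide $[0,k]$ at the multiples of $2^l$, and let $\Sigma_l$ be the sum of $Z$ over the resulting intervals. Then $R=\sum_{l\ge1}(\Sigma_l-\Sigma_{l-1})$. The $l$-th difference is a sum of independent $\{0,1\}$-valued variables, one for each interval of level $l$ that is split at level $l-1$. There are at most $2^{1-l}k$ of them, and each is nonzero with probability at most $\min(1,2^l\lambda)\le(2^l\lambda)^{1/2}$. So the mean and the variance of this difference are at most $2^{1-l/2}\lambda^{1/2}k$. Sum the means and the standard deviations over $l$.
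\end{proof}

For $S\in L^2$, let $\DD(S)$ be the $L^2$-Wasserstein distance from the law of $S-\E[S]$ to $N(0,\Var S)$. Along a sequence, $\DD(S)/\sd(S)\to0$ if and only if $(S-\E[S])/\sd(S)\dto N(0,1)$, because the second moments agree. Taking independent couplings gives, for independent $S_j$,
\begin{equation}\label{wass}
\DD(S)^2\le2\Var S,\qquad\DD\Bigl(\sum_jS_j\Bigr)^2\le\sum_j\DD(S_j)^2.
\end{equation}

\subsection{The white noise operator}
For a bounded measurable $w$ on a compact interval $I$, the Dirichlet operator $-d^2/dt^2-w'$ is defined by the form
\[
Q_w(u):=\int_Iu'^2+2\int_Iwuu',\qquad u\in H_0^1(I).
\]
It is unchanged when a constant is added to $w$. Let $z(w;x)$ be the number of its eigenvalues below $-x$. For $\delta>0$,
\[
\Bigl|2\int wuu'\Bigr|\le\delta\|u'\|^2+\delta^{-1}\|w\|_\infty^2\|u\|^2.
\]
By the min-max principle, the spectrum is discrete and each eigenvalue is continuous in $w$ for the supremum norm. The choices $\delta=1/2$ and $\delta=1$ give
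\begin{equation}\label{apriori}
z(w;x)\le|I|\bigl(\|w\|_\infty+\sqrt{(-x)_+}\bigr),\qquad z(w;x)=0\quad\text{if }x\ge\|w\|_\infty^2.
\end{equation}

For $I=[0,L]$ we have $z_L(x)=z(W;x)$. Replacing $W(t)$ by $W(t)+yt$ lowers every eigenvalue by $y$, and by the Cameron--Martin theorem it preserves null sets. If an eigenvalue had an atom at one point, it would therefore have an atom at every point. So a fixed number is a.s.\ not an eigenvalue. With \eqref{apriori}, this shows that $x\mapsto z_L(x)$ is continuous in $L^2$.

\begin{lemma}\label{white}
Let $\rho$ be one of the measures $\rho_\gamma$ $(\gamma\ge0)$ or $\delta_x$ $(x\ge0)$, and let $Y_L(\rho):=\int z_L\,d\rho$. There is $v(\rho)\in(0,\infty)$ such that, for all integers $L\ge1$,
\begin{equation}\label{rate}
\Bigl|\frac{\E[Y_L(\rho)]}L-\int\NN\,d\rho\Bigr|+\Bigl|\frac{\sd(Y_L(\rho))}{\sqrt L}-\sqrt{v(\rho)}\Bigr|\le\frac C{L^{1/4}}\int\NN^{1/4}d\rho,
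\end{equation}
with an absolute constant $C$. The function $v(x)=v(\delta_x)$ is continuous and decays faster than any power.
\end{lemma}
\begin{proof}
By \eqref{IDS}, $\NN$ is smooth, $\NN'<0$, and $\NN(x)$ decays faster than any power as $x\to\infty$. Let $Z_{i,j}$ count the eigenvalues below $-x$ on $[iL,jL]$. It depends only on the increments of $W$ there. Vanishing at an interior point is a condition of codimension one on $H^1_0$, so the analogue of \eqref{cut} holds. The law of large numbers and the convergence $z_{kL}(x)/(kL)\to\NN(x)$ give
\begin{equation}\label{bracket}
L\NN(x)-1\le\E[z_L(x)]\le L\NN(x)\qquad(x\in\mathbf R).
\end{equation}
This bounds the first term of \eqref{rate}, since $\min(\NN,1/L)\le\NN^{1/4}L^{-3/4}$.

By \eqref{bracket}, Lemma \ref{tree} applies with $\lambda=L\NN(x)$. Put $y_L:=\sd(Y_L(\rho))/\sqrt L$, which is finite by \eqref{apriori}. Integrating in $x$ with Minkowski's inequality, we obtain
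\[
|y_{kL}-y_L|\le CL^{-1/4}\int\NN^{1/4}d\rho\qquad(k\ge1).
\]
Comparing $y_L$ and $y_{L'}$ with $y_{LL'}$ shows that $y_L$ is a Cauchy sequence. Letting $k\to\infty$ proves \eqref{rate}. The convergence is uniform over the measures $\delta_x$, so $v(x)$ is continuous. Its decay follows from \eqref{rate} with $L=1$ and \eqref{apriori}.

For positivity we use the argument of Chapman and Robbins \cite{CR}. Let $y=L^{-1/2}$ and $D=\exp(yW(L)-1/2)$, so that $\E[D]=1$ and $\Var D=e-1$. Fix $x_0$ with $\rho([0,x_0])>0$. By the Cameron--Martin theorem and \eqref{bracket},
\[
\sqrt{e-1}\,\sd(Y_L(\rho))\ge\mathrm{Cov}(Y_L(\rho),D)=\int\E[z_L(x-y)-z_L(x)]\,\rho(dx)\ge\rho([0,x_0])(c'\sqrt L-1),
\]
where $c'=\min_{[-1,x_0]}|\NN'|>0$. Here we used that the integrand is nonnegative. Hence $v(\rho)>0$.
\end{proof}

We now compare $H_{a,b}$, for $1\le a<b<\infty$, with $Q_w$, by the variational method of \cite{RRV,Han}. Given $I=[t_0,t_1]$, define the mesh $h$ and the rescaled primitive $w^{a,b}$ by
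\[
h:=\frac{|I|}{b-a},\qquad w^{a,b}(t):=\frac1h\sum_{\substack{a<n<b\\t_0+(n-a)h\le t}}V_\alpha(n).
\]
For a vector $u$ with $u_a=u_b=0$, let $\tilde u\in H_0^1(I)$ be the piecewise linear function with $\tilde u(t_0+(n-a)h)=u_n$. A direct computation gives
\begin{equation}\label{FE}
\frac1h\langle u,(2+xh^2-H_{a,b})u\rangle=Q_{w^{a,b}}(\tilde u)+x\Bigl(\|\tilde u\|^2+\frac{h^2}6\|\tilde u'\|^2\Bigr).
\end{equation}
From this identity, and from the inequalities of Doob and Hoeffding, we get for $x\ge0$ and $p<\infty$
\begin{equation}\label{dom}
\nu_{a,b}(xh^2)\le z(w^{a,b};x),\qquad
\E\bigl[\|w^{a,b}\|_\infty^p\bigr]^{1/p}\le C_p\,h^{-1}(b-a)^{1/2}a^{-\alpha}.
\end{equation}

\begin{lemma}\label{conv}
Fix $I$. Consider a sequence of pairs $(a,b)$ along which $h\to0$, $h^{-1}(b-a)^{1/2}a^{-\alpha}$ is bounded, and $w^{a,b}$ converges in law to a continuous process $w$. Then the following limits hold in law and with all moments.

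\noindent{\rm(1)} $\nu_{a,b}(x_hh^2)\to z(w;x)$, provided that $0\le x_h\to x$ and $-x$ is a.s.\ not an eigenvalue of $Q_w$.

\noindent{\rm(2)} $h^{-2\gamma}\Tr f_\gamma(H_{a,b})\to\int z(w;x)\rho_\gamma(dx)$ for $\gamma>0$.
\end{lemma}
\begin{proof}
By Skorokhod's representation we may suppose that $w^{a,b}\to w$ uniformly. Suppose that $-x$ is not an eigenvalue of $Q_w$. By \eqref{dom} and the continuity of eigenvalues, eventually $\nu_{a,b}(x_hh^2)\le z(w;x)$. Conversely, $Q_w+x\|\cdot\|^2$ is negative definite on a subspace of dimension $z(w;x)$. Piecewise linear interpolation converges to the identity in $H^1$, uniformly on the unit sphere of this subspace. So the form \eqref{FE}, with $x_h$ in place of $x$, is eventually negative definite on a subspace of the same dimension. This proves the convergence in (1). That in (2) follows from \eqref{layer} by dominated convergence, since only finitely many $x\ge0$ are exceptional. By \eqref{apriori} and \eqref{dom}, the variables are bounded by $|I|\,\|w^{a,b}\|_\infty^{1+2\gamma}$, with $\gamma=0$ in (1). Hence all moments converge.
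\end{proof}

\section{Proof of Theorem \ref{T1}}
When the $V_n$ are symmetric, we condition on their absolute values. So in Sections 3.1--3.3 the $|V_n|$ are deterministic and the signs are independent and uniform.

\subsection{Monotonicity after averaging}
The proofs in \cite{HLT,HS} use that, for $V\ge0$, the sum of the $k$ largest eigenvalues of $B_q$ is nondecreasing in $q$. This fails when $V$ changes sign: for $V=\delta_0-\delta_1$ the eigenvalues are $\pm\sqrt{1-q^2}$. We find instead a monotonicity for $B_q^2$ on average. As in \cite{HLT,HS}, we treat one bond of $\Z$ at a time.

\begin{lemma}\label{mono}
Let $V$ be finitely supported, and let $\Phi$ be continuous and convex on $[0,\infty)$. Then $q\mapsto\E\Tr\Phi(B_q^2)$ is nondecreasing on $(0,1]$.
\end{lemma}
\begin{proof}
The spectrum of $B_q^2$ always lies in $J=[0,(\sum|V_n|)^2]$. By Bernstein approximation, we may suppose that $\Phi$ is a polynomial that is convex on $J$. Let $P_r$ be the projection onto the sites $n\le r$, and let $P_r'=1-P_r$. We omit the index $q$. Exactly $|m-n|$ bonds separate $m$ from $n$, so
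\[
\dot K:=q\,\partial_qK=\sum_r(P_rKP_r'+P_r'KP_r).
\]
Define the symmetric matrices
\[
A_r:=K^{1/2}VP_rK^{1/2},\qquad A_r':=K^{1/2}VP_r'K^{1/2},\qquad C_r:=A_rA_r'+A_r'A_r.
\]
Then $B=A_r+A_r'$ and $K^{1/2}V\dot KVK^{1/2}=\sum_rC_r$. Since $(KV)^lK=K^{1/2}B^lK^{1/2}$, we have for $k\ge1$
\[
q\,\partial_q\Tr B^{2k}=q\,\partial_q\Tr(KV)^{2k}=2k\Tr\bigl[(KV)^{2k-2}KV\dot KV\bigr]=2k\sum_r\Tr\bigl[B^{2k-2}C_r\bigr].
\]
Therefore
\begin{equation}\label{deriv}
q\,\partial_q\,\E\Tr\Phi(B^2)=2\sum_r\E\Tr\bigl[\Phi'(B^2)C_r\bigr].
\end{equation}
Fix $r$ and reverse the signs of all $V_n$ with $n>r$. This preserves the law of $V$. It sends $C_r$ to $-C_r$, and $Y:=(A_r+A_r')^2$ to $Z:=(A_r-A_r')^2$. Since $Y-Z=2C_r$,
\[
\E\Tr\bigl[\Phi'(B^2)C_r\bigr]=\tfrac14\,\E\Tr\bigl[(\Phi'(Y)-\Phi'(Z))(Y-Z)\bigr].
\]
Let $(y_i,\varphi_i)$ and $(z_j,\psi_j)$ be orthonormal eigensystems of $Y$ and $Z$. The last trace equals
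\[
\sum_{i,j}(\Phi'(y_i)-\Phi'(z_j))(y_i-z_j)\,|\langle\varphi_i,\psi_j\rangle|^2,
\]
which is nonnegative because $y_i,z_j\in J$. So every term of \eqref{deriv} is nonnegative.
\end{proof}

\subsection{Proof of (2) and of the upper bound in (1)}
Let $V$ be finitely supported. Put $F(q,t):=\E\Tr(B_q^2-t)_+$ and $q_t:=q(\sqrt t)$. For $0<t<t'$ we have $q_t>q_{t'}$, so Lemmas \ref{mono} and \ref{BS} give
\[
F(q_t,t)-F(q_{t'},t')\ge F(q_{t'},t)-F(q_{t'},t')\ge(t'-t)\,\E[\MM(\sqrt{t'})].
\]
Sum this along $t,t+\delta,t+2\delta,\dots$ and let $\delta\downarrow0$. Since $F\ge0$ and $\MM$ is monotone,
\[
F(q_t,t)\ge\int_t^\infty\E[\MM(\sqrt u)]\,du=\E\sum_j(E_j^2-4-t)_+.
\]
By Lemma \ref{mono} again, $F(q_t,t)\le F(1,t)$. The matrix $B_1$ has rank at most one and trace $\sum V_n$. Hence
\begin{equation}\label{hinge}
\E\sum_j(E_j^2-4-t)_+\le\E\Bigl(\bigl(\textstyle\sum_nV_n\bigr)^2-t\Bigr)_+.
\end{equation}
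This extends to $t=0$ by monotone convergence. It extends to $V\in\ell^2$ by truncation, because $\sum V_n$ converges in $L^2$. The case $t=0$ is the upper bound in \eqref{main}. Every $\Phi$ in (2) has the form $\Phi(y)=\int(y-t)_+\mu(dt)$ with a positive measure $\mu$ on $[0,\infty)$, so \eqref{hinge} implies \eqref{convex}. If $V$ is supported at the site $0$ and $V_0\neq0$, Lemma \ref{BS} gives exactly one eigenvalue, with $E^2-4=V_0^2$, and equality holds.

\subsection{Proof of the remaining statements in (1)}
Suppose that $V\not\equiv0$. We attach a length to each site, in the spirit of the partition used by Weidl \cite{W}:
\[
r(n):=\inf\Bigl\{r>0:\ r^2\sum_{|m-n|\le r}V_m^2\ge36\Bigr\}\in(0,\infty).
\]
The function of $r$ in this definition is nondecreasing and right-continuous, so
\begin{equation}\label{ball}
\sum_{|m-n|<r(n)}V_m^2\le\frac{36}{r(n)^2}\le\sum_{|m-n|\le r(n)}V_m^2.
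\end{equation}
Since $V_n\to0$, we have $r(n)\to\infty$ as $|n|\to\infty$. Go through $\Z$ in order of nondecreasing $r(n)$, and select $n$ if $U_n:=(n-2r(n),n+2r(n))$ is disjoint from the intervals already selected. Let $\mathcal S$ be the set of selected sites.

For each $m\in\Z$ there is $n\in\mathcal S$ with $r(n)\le r(m)$ and $|m-n|<4r(m)$. Assign $m$ to such an $n$. The sites assigned to $n$ with $2^jr(n)\le r(m)<2^{j+1}r(n)$ are covered by $16$ half-open intervals of length $2^jr(n)$. If one of these intervals contains such a site $m$, then the sum of $V^2$ over it is at most $36\cdot4^{-j}r(n)^{-2}$, by \eqref{ball} at $m$. Summing over $j\ge0$ and $n$ gives
\begin{equation}\label{cover}
\sum_mV_m^2\le768\sum_{n\in\mathcal S}r(n)^{-2}.
\end{equation}

Let $f(y)=(y^2-4)_+$. For $n\in\mathcal S$ and $r=r(n)$, we construct a unit vector $\varphi_n$, supported in $U_n$ and independent of the signs, such that
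\begin{equation}\label{trial}
\PP\Bigl(f(\langle\varphi_n,H\varphi_n\rangle)\ge\frac4{5r^2}\Bigr)\ge\frac3{32}.
\end{equation}
If $r<1$, take $\varphi_n=\delta_n$. Then $f(V_n)\ge36/r^2-4\ge32/r^2$. If $r\ge1$, put $\psi_m=\min\{1,(2-|m-n|/r)_+\}$ and $\varphi_n=\psi/\|\psi\|$. We have $\|\psi\|^2\le5r$ and
\[
\langle\psi,(H-2)\psi\rangle=\xi-\sum_m(\psi_{m+1}-\psi_m)^2\ge\xi-\frac2r,\qquad\xi:=\sum_mV_m\psi_m^2.
\]
The variable $\xi$ is symmetric, $\E[\xi^4]\le3\E[\xi^2]^2$, and $\E[\xi^2]\ge36/r^2$ by \eqref{ball}. The Paley--Zygmund inequality gives $\PP(\xi\ge3/r)\ge3/32$. On this event $\langle\varphi_n,H\varphi_n\rangle\ge2+1/(5r^2)$, which proves \eqref{trial}.

The $\varphi_n$ are orthonormal, so \eqref{peierls}, \eqref{trial} and \eqref{cover} yield
\[
\E\sum_j(E_j^2-4)\ge\frac3{40}\sum_{n\in\mathcal S}r(n)^{-2}\ge\frac1{10240}\sum_mV_m^2.
\]
The events in \eqref{trial} involve disjoint sets of signs and are independent. If $\sum V_m^2=\infty$, the weights $r(n)^{-2}$, $n\in\mathcal S$, are bounded and not summable. Their sum over the events that occur is then a.s.\ infinite, and so is $\sum_j(E_j^2-4)$. If $\sum V_m^2<\infty$, the upper bound shows that $\sum_j(E_j^2-4)<\infty$ a.s.

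\subsection{Proof of (3)}
We may suppose that $V$ is finitely supported. Let $\tilde V$ be an independent copy. For $\gamma\ge1$, the function $(y^2-4)_+^\gamma$ is convex. By \eqref{peierls} and Jensen's inequality, $\E\sum_j(E_j^2-4)^\gamma$ does not decrease when $V$ is replaced by $V-\tilde V$. For $\gamma=1$ this gives the constant $2$. For $\gamma>1$ it reduces \eqref{LT} to the symmetric case.

Fix an integer $p$ with $3p>2\gamma+1$. For $s>0$, split $V=V'+V''$, where $V_n'=V_n1(|V_n|>s^{3/2})$. Both parts are symmetric. Correspondingly $B_{q(s)}=B'+B''$. By Lemma \ref{BS} and Ky Fan's inequality for singular values,
\[
\MM(s)\le(2/s)^2\Tr B'^2+(2/s)^{2p}\Tr B''^{2p}.
\]
Since $V$ is bounded, $\MM(s)$ vanishes for $s$ larger than a constant. So Lemma \ref{mom} gives
\[
\E[\MM(s)]\le C\sum_n\E\Bigl[s^{-2}V_n^2\,1(s<|V_n|^{2/3})+s^{1-3p}V_n^{2p}\,1(s\ge|V_n|^{2/3})\Bigr].
\]
Multiply by $2\gamma s^{2\gamma-1}$ and integrate over $s>0$. Each of the two terms gives a constant times $|V_n|^{(4\gamma+2)/3}$. \qed

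\section{Proof of Theorem \ref{T2}}
\subsection{Dyadic intervals}
We set
\[
\beta:=\frac{2\alpha}3,\qquad\kappa(t):=(\eta t^{-\alpha})^{2/3}=\eta^{2/3}t^{-\beta},\qquad\tau(t):=t\kappa(t).
\]
Near the site $a$, the natural length is $1/\kappa(a)$ and the natural energy is $\kappa(a)^2$.

There are no eigenvalues above $2+C_X$. For $0<\epsilon<C_X$, Lemmas \ref{BS} and \ref{mom} with $s=2\sqrt\epsilon$ give
\begin{equation}\label{tail0}
\E[\nu_{a,b}(\epsilon)]\le C_p\,\epsilon^{(1-3p)/2}\sum_{a<n<b}\kappa(n)^{3p}\qquad(p=1,2,\dots).
\end{equation}
Hence, for $1\le a\le a'<b'<\infty$, $x\ge0$ and every $K>0$,
\begin{equation}\label{tail}
\PP\bigl(\nu_{a',b'}(x\kappa(a)^2)>0\bigr)\le C_K\max\{1,(b'-a')\kappa(a)\}(1+x)^{-K}.
\end{equation}

\begin{lemma}\label{unif}
Let $\alpha>0$, $1\le a<b\le3a$, $x\ge0$, and $S=\nu_{a,b}(x\kappa(a)^2)$. For every $K>0$,
\[
\E[S]+\Var S\le C_K(1+\tau(a))(1+x)^{-K}.
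\]
\end{lemma}
\begin{proof}
Cut $(a,b)$ into $k\le1+2\tau(a)$ pieces of length at most $\lceil1/\kappa(a)\rceil\le C/\kappa(a)$. By \eqref{apriori} and \eqref{dom} with $I=[0,1]$, the count $Z$ of each piece satisfies $\E[Z^4]\le C$. So $\E[Z]\le\E[Z^2]\le C\,\PP(Z>0)^{1/2}$, which is bounded by \eqref{tail}. The counts of the pieces are independent. The remainder is estimated by Lemma \ref{tree} with $\lambda=C_K(1+x)^{-K}$. As $K$ is arbitrary, the claim follows.
\end{proof}

\begin{proposition}\label{block}
Let $0<\alpha<3/2$, $a\to\infty$ and $b/a\to2$. Define $S,\mu,\sigma^2$ in either of the following ways.

\noindent{\rm(i)} $S=\kappa(a)^{-2\gamma}\Tr f_\gamma(H_{a,b})$ with $\gamma\ge0$, and
\[
\mu=m_\gamma\int_1^2r^{-\beta(1+2\gamma)}dr,\qquad\sigma^2=v_\gamma\int_1^2r^{-\beta(1+4\gamma)}dr.
\]
{\rm(ii)} $S=\nu_{a,b}(x_a\kappa(a)^2)$ with $x_a\to x>0$, and
\[
\mu=\int_1^2\NN(xr^{2\beta})r^{-\beta}dr,\qquad\sigma^2=\int_1^2v(xr^{2\beta})r^{-\beta}dr.
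\]
Then $\E[S]/\tau(a)\to\mu$, $\Var S/\tau(a)\to\sigma^2$ and $\DD(S)^2/\tau(a)\to0$.
\end{proposition}
\begin{proof}
Note that $\tau:=\tau(a)\to\infty$ and $\kappa(a)\to0$. Fix an integer $L\ge1$, and cut $(a,b)$ at the points
\[
b_0=a,\qquad b_{i+1}=\min\{b,\ b_i+\lceil L/\kappa(b_i)\rceil\}.
\]
For large $a$ there are $k\le C\tau/L$ pieces, each of length at most $CL/\kappa(a)$. Let $S_i$ be defined as $S$, with $H_{b_i,b_{i+1}}$ in place of $H_{a,b}$ and with the same $\kappa(a)$. Let $R=S-\sum_iS_i$. By \eqref{tail}, Lemma \ref{tree} applies to the counts at $\epsilon=y\kappa(a)^2$ with $\lambda=C_KL(1+y)^{-K}$. In case (ii) take $y=x_a$. In case (i) integrate against $\rho_\gamma(dy)$, using \eqref{layer} and Minkowski's inequality with $K$ large. In both cases
\begin{equation}\label{rem}
0\le\E[R]\le C\tau L^{-1/2},\qquad\sd(R)\le C\tau^{1/2}L^{-1/4},
\end{equation}
with $C$ independent of $L$.

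Take any sequence of pieces, other than the last, with $b_i/a\to r\in[1,2]$, and rescale them to $I=[0,L]$. The mesh satisfies $h\sim\kappa(b_i)\sim r^{-\beta}\kappa(a)$. The length of the piece is $o(a)$, so the increments of $w^{b_i,b_{i+1}}$ have variance $(1+o(1))h^{-2}\eta^2b_i^{-2\alpha}=(1+o(1))h$. They are independent and bounded by $C\sqrt h$. By the invariance principle, $w^{b_i,b_{i+1}}$ converges in law to $W$. Lemma \ref{conv} shows that, in law and with all moments,
\[
S_i\to Y^{(r)}:=\begin{cases}r^{-2\beta\gamma}\,Y_L(\rho_\gamma)&\text{in case (i)},\\ z_L(xr^{2\beta})&\text{in case (ii)}.\end{cases}
\]
The sequence of pieces was arbitrary, and $Y^{(r)}$ is continuous in $r$ in $L^2$. So the mean and variance of $S_i$ differ from those of $Y^{(b_i/a)}$ by $o(1)$, uniformly over these pieces. By \eqref{apriori} and \eqref{dom}, the fourth moments of all the $S_i$, including the last, are bounded by a constant depending on $L$. Since $(b_{i+1}-b_i)/a\sim L\tau^{-1}(b_i/a)^\beta$, Riemann sums give
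\begin{align*}
\frac1\tau\sum_i\E[S_i]&\to\mu_L:=\frac1L\int_1^2\E[Y^{(r)}]\,r^{-\beta}dr,\\
\frac1\tau\sum_i\Var S_i&\to\sigma_L^2:=\frac1L\int_1^2\Var(Y^{(r)})\,r^{-\beta}dr.
\end{align*}
The $S_i$ are independent, so $\tau^{-1/2}\sum_i(S_i-\E[S_i])\dto N(0,\sigma_L^2)$ by Lyapunov's theorem. Lemma \ref{white} gives $\mu_L\to\mu$ and $\sigma_L\to\sigma>0$ as $L\to\infty$. In view of \eqref{rem}, the mean and variance of $S$ have the stated limits, and $\tau^{-1/2}(S-\E[S])\dto N(0,\sigma^2)$.
\end{proof}

For a real number $M\ge1$, put $a_j:=\lfloor2^jM\rfloor$. We use only those $j\in\Z$ with $a_j\ge1$. The smallest such $a_j$ is $1$, and $a_j=\lfloor a_{j+1}/2\rfloor$. If $a\ge(C_X/\epsilon)^{1/\alpha}$, then $\nu_{a,b}(\epsilon)=0$ for every $b$, so later cuts have no effect. Hence \eqref{cut} gives, for $0<\epsilon<C_X$,
\begin{equation}\label{dyadic}
0\le\nu(\epsilon)-\sum_j\nu_{a_j,a_{j+1}}(\epsilon)\le C\log(2C_X/\epsilon),
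\end{equation}
and only the first $C\log(2C_X/\epsilon)$ terms of the sum can be nonzero. The same estimate holds for $\nu_{0,a_0}(\epsilon)$ with the sum restricted to $j<0$. In that case the difference is also at most $1+\log_2M$, for every $\epsilon\ge0$.

\subsection{Proof of (1)}
Choose $M$ so that $\kappa(M)^2=\epsilon$. Then $\tau(M)=\eta^{1/\alpha}\epsilon^{-\theta}$. Let $S_j=\nu_{a_j,a_{j+1}}(\epsilon)$. We have $\epsilon/\kappa(a_j)^2=(a_j/M)^{2\beta}$, $2^{j-1}\le a_j/M\le2^j$, and $\tau(a_j)\ge\eta^{2/3}$. So Lemma \ref{unif} and \eqref{wass} give
\[
\frac{\E[S_j]+\Var S_j+\DD(S_j)^2}{\tau(M)}\le C_K\,2^{j(1-\beta)}(1+2^{2\beta j})^{-K},
\]
which is summable over $j\in\Z$ for large $K$. For fixed $j$, Proposition \ref{block}(ii) applies as $\epsilon\downarrow0$, with $x=2^{2\beta j}$. The error in \eqref{dyadic} is $o(\tau(M)^{1/2})$. By independence, dominated convergence and \eqref{wass},
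\[
\frac{\E[\nu(\epsilon)]}{\tau(M)}\to\int_0^\infty\NN(r^{2\beta})r^{-\beta}dr,\qquad
\frac{\Var\nu(\epsilon)}{\tau(M)}\to\int_0^\infty v(r^{2\beta})r^{-\beta}dr,
\]
and $\nu(\epsilon)$ is asymptotically normal. The substitution $x=r^{2\beta}$ turns $r^{-\beta}dr$ into $\frac3{4\alpha}x^{\theta-1}dx$. Since $4\alpha\theta=3-2\alpha$, we obtain the stated constants and the convergence in $L^2$. The variance is finite and positive by Lemma \ref{white}.

Along $\epsilon_k=k^{-2/\theta}$, the variance of $\epsilon_k^\theta\nu(\epsilon_k)$ is $O(k^{-2})$, so the convergence is almost sure along this sequence. It extends to all $\epsilon$ because $\nu$ is monotone and $\epsilon_{k+1}/\epsilon_k\to1$.

\subsection{Proof of (2)}\label{crit}
Let $\alpha=3/2$ and $g:=\eta^{2/3}$. Fix an integer $L$ with $\Gamma:=e^{L/g}\ge2$, and put $b_i=\lfloor\Gamma^i\rfloor$ for $i\ge0$. Rescale $(b_i,b_{i+1})$ to $I=[1,\Gamma]$. As $i\to\infty$, the mesh satisfies $hb_i\to1$, and by the invariance principle $w^{b_i,b_{i+1}}$ converges in law to
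\[
w(y)=\eta\int_1^yr^{-3/2}d\widetilde W(r),
\]
where $\widetilde W$ is a standard Brownian motion. The process $W(t):=g^{1/2}\int_1^{\exp(t/g)}r^{-1/2}d\widetilde W(r)$ is also a standard Brownian motion. The substitution $u(y)=y^{1/2}\varphi(g\log y)$ maps $H_0^1([0,L])$ bijectively onto $H_0^1(I)$. For smooth $\varphi$ we have $\int u^2dw=g\int\varphi^2dW$ and $\int u'^2=g\int\varphi'^2+(4g)^{-1}\int\varphi^2$. By density,
\[
Q_w(u)=g\bigl(Q_W(\varphi)+x_*\|\varphi\|^2\bigr).
\]
The two forms therefore have the same negative index and the same nullity. So $z(w;0)=z_L(x_*)$, and $0$ is a.s.\ not an eigenvalue of $Q_w$. By Lemma \ref{conv}, the independent variables $Z_i:=\nu_{b_i,b_{i+1}}(0)$ satisfy
\begin{equation}\label{Zi}
Z_i\to z_L(x_*)\quad\text{in law and with all moments.}
\end{equation}

For the upper bound, let $k=k(\epsilon)$ be the first index with $b_k\ge\epsilon^{-1/2}$, so that $k\sim\frac g{2L}\log(1/\epsilon)$. By \eqref{cut},
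\[
\nu(\epsilon)\le1+\sum_{i<k}(Z_i+1)+\nu_{b_k,\infty}(\epsilon).
\]
The last term has bounded expectation, by \eqref{tail0} with $p=1$. Along $\epsilon_l=e^{-l^2}$ it is therefore a.s.\ $o(l^2)$. We apply the strong law of large numbers for independent variables with bounded variances, and use the monotonicity of $\nu$ between the $\epsilon_l$. This gives
\[
\limsup_{\epsilon\downarrow0}\frac{\nu(\epsilon)}{\log(1/\epsilon)}\le\frac g{2L}\bigl(\E[z_L(x_*)]+1\bigr)\quad\text{a.s.}
\]

For the lower bound, take $\delta>0$ such that $-\delta$ is a.s.\ not an eigenvalue of $Q_w$. Only countably many $\delta$ are excluded. We have
\[
\nu(\epsilon)\ge\sum_{i:\ b_i^2\le\delta/\epsilon}\nu_{b_i,b_{i+1}}(\delta/b_i^2).
\]
By Lemma \ref{conv} and the strong law, the lower limit of $\nu(\epsilon)/\log(1/\epsilon)$ is a.s.\ at least $\frac g{2L}\E[z(w;\delta)]$. This increases to $\frac g{2L}\E[z_L(x_*)]$ as $\delta\downarrow0$. Now let $L\to\infty$ and use \eqref{bracket}.

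\subsection{Proof of (3)}
Let $\zeta_n:=\sum_{m\ge n}V_\alpha(m)$. Hoeffding's inequality gives $\PP(|\zeta_n|>1/(4n))\le2\exp(-c'n^{2\alpha-3})$ for some $c'>0$. Hence the least integer $n_0\ge1$ such that $|\zeta_n|\le1/(4n)$ for all $n>n_0$ has finite moments of all orders. Let $u$ be finitely supported in $n>n_0$. Summation by parts, the Cauchy--Schwarz inequality and Hardy's inequality $\sum u_n^2/n^2\le4\sum(u_n-u_{n-1})^2$ give
\[
\sum_nV_\alpha(n)u_n^2=\sum_{n>n_0}\zeta_n(u_n+u_{n-1})(u_n-u_{n-1})\le\sum_n(u_n-u_{n-1})^2.
\]
Thus $\langle u,H_\alpha u\rangle\le2\|u\|^2$ on a subspace of codimension $n_0$, and $\nu(0)\le n_0$. \qed

\section{Proof of Theorem \ref{T3}}
For $0<\epsilon<C_X$ we have
\begin{equation}\label{sizes}
\begin{aligned}
\E[\nu(\epsilon)]+\Var\nu(\epsilon)&\le C\epsilon^{-\theta}&&(\alpha<3/2),\\
\E[\nu(\epsilon)^2]^{1/2}&\le C\log(2C_X/\epsilon)&&(\alpha=3/2),\\
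\E[\nu(\epsilon)^2]\le\E[\nu(0)^2]&<\infty&&(\alpha>3/2).
\end{aligned}
\end{equation}
The first line follows from the proof of Theorem \ref{T2}(1), since $\nu(\epsilon)$ is bounded when $\epsilon$ is bounded away from $0$. The second follows from \eqref{dyadic} and Lemma \ref{unif}, since $\tau$ is then constant. The third is Theorem \ref{T2}(3).

\subsection{Proof of (1)}
Let $\mathcal F_N$ be generated by $X_1,\dots,X_N$. By \eqref{cut}, $\nu(\epsilon)-\nu_{0,N+1}(\epsilon)-\nu_{N+1,\infty}(\epsilon)\in\{0,1\}$ whenever $\nu(\epsilon)$ is finite. The variable $\nu_{0,N+1}(\epsilon)$ is $\mathcal F_N$-measurable, and $\nu_{N+1,\infty}(\epsilon)$ is independent of $\mathcal F_N$. So $\nu_{0,N+1}(\epsilon)-\E[\nu_{0,N+1}(\epsilon)]$ differs by at most $1$ from the martingale $\E[\nu(\epsilon)\mid\mathcal F_N]-\E[\nu(\epsilon)]$. By Doob's inequality,
\[
G(\epsilon):=\sup_N\bigl|\nu_{0,N+1}(\epsilon)-\E[\nu_{0,N+1}(\epsilon)]\bigr|
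\]
satisfies $\E[G(\epsilon)^2]^{1/2}\le1+2\sd(\nu(\epsilon))$. It vanishes for $\epsilon\ge C_X$.

The condition $\alpha>\alpha_c$ is equivalent to $\gamma>\theta/2$. By \eqref{sizes} and Minkowski's inequality, $\int G\,d\rho_\gamma\in L^2$. Finitely supported vectors are dense, so the min-max principle gives $\nu_{0,N+1}(\epsilon)\uparrow\nu(\epsilon)$. Dominated convergence in \eqref{layer} now yields
\[
T_\gamma(N)-\E[T_\gamma(N)]\to\int\bigl(\nu(\epsilon)-\E[\nu(\epsilon)]\bigr)\rho_\gamma(d\epsilon)\quad\text{a.s.\ and in }L^2.
\]

\subsection{Proof of (2) and (3) for $(\gamma,\alpha)\ne(0,3/2)$}
The condition $\alpha>3/(2+4\gamma)$ is equivalent to $\gamma>\theta$. In that case $\E[T_\gamma(N)]\le\int\E[\nu]\,d\rho_\gamma<\infty$ by \eqref{sizes}. In all the remaining cases $\alpha<3/2$.

Take $M=N+1$, and let $T^{(j)}:=\Tr f_\gamma(H_{a_j,a_{j+1}})$ for $j<0$. By \eqref{layer}, \eqref{dyadic} and the remark following it,
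\begin{equation}\label{err}
0\le T_\gamma(N)-\sum_{j<0}T^{(j)}\le\begin{cases}C&(\gamma>0),\\1+\log_2(N+1)&(\gamma=0).\end{cases}
\end{equation}
The $T^{(j)}$ are independent, and the law of $T^{(j)}$ is determined by $a_{j+1}$. As $a_{j+1}\to\infty$, Proposition \ref{block}(i) gives $\DD(T^{(j)})^2=o(\Var T^{(j)})$ and
\[
\E[T^{(j)}]\sim m_\gamma\sum_{a_j\le n<a_{j+1}}\kappa(n)^{1+2\gamma},\qquad
\Var T^{(j)}\sim v_\gamma\sum_{a_j\le n<a_{j+1}}\kappa(n)^{1+4\gamma}.
\]
The intervals with $a_{j+1}$ below any fixed bound contribute $O(1)$ in total.

We have $\kappa(n)^{1+4\gamma}=\eta^{1/\alpha_c}n^{-\alpha/\alpha_c}$, which is not summable when $\alpha\le\alpha_c$. Hence
\[
\sum_j\Var T^{(j)}\sim\eta^{1/\alpha_c}v_\gamma\sum_{n\le N}n^{-\alpha/\alpha_c},\qquad\sum_j\DD(T^{(j)})^2=o\Bigl(\sum_j\Var T^{(j)}\Bigr),
\]
and $\sum_jT^{(j)}$ is asymptotically normal by \eqref{wass}. The error \eqref{err} is negligible; for $\gamma=0$ this is because the variance is of order $N^{1-\beta}$. This proves (2). In the same way, $\kappa(n)^{1+2\gamma}$ is not summable when $\alpha\le3/(2+4\gamma)$, and summing the expectations proves (3).

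\subsection{Proof of (2) and (3) for $(\gamma,\alpha)=(0,3/2)$}
We use $g,L,b_i,Z_i$ from Section \ref{crit}. Cut $(1,N+1)$ at the points $b_i$, which gives $k\sim(g/L)\log N$ pieces. The count of the last piece is at most $Z_{k-1}$, and $T_0(N)-\nu_{1,N+1}(0)\in\{0,1\}$. Apply Lemma \ref{tree} with $\lambda=1$. For fixed $L$ and large $N$, the variable $R:=T_0(N)-\sum_{i<k-1}Z_i$ satisfies
\[
0\le\E[R]\le\frac{C\log N}L,\qquad\sd(R)\le C\Bigl(\frac{\log N}L\Bigr)^{1/2},
\]
with $C$ independent of $L$. By \eqref{Zi} and Lyapunov's theorem,
\[
\frac{\sum_{i<k-1}\E[Z_i]}{\log N}\to\frac gL\E[z_L(x_*)],\qquad
\frac{\sum_{i<k-1}(Z_i-\E[Z_i])}{\sqrt{\log N}}\dto N\Bigl(0,\frac gL\Var z_L(x_*)\Bigr).
\]
Let $L\to\infty$ and use Lemma \ref{white}. We obtain $\E[T_0(N)]\sim g\NN(x_*)\log N$, and a Gaussian limit with variance $g\,v(x_*)$. Since $g=\eta^{1/\alpha_c}$, this completes the proof. \qed

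\end{document}
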